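# Strongly Polynomial Block Structured Convex Programming Stops at Quadratics, Unless Multiples of Factorials Are Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koutecký, Levin and Onn asked how far their strongly polynomial algorithm for block structured integer programs extends to separable convex objectives. They identified the missing ingredient as a convex analogue of Tardos's algorithm. Such an analogue was recently found for quadratic objectives.

We prove lower bounds beyond the quadratic case. They hold for algorithms that add, subtract, multiply, divide and compare arbitrary rational inputs, without rounding or root extraction. Let $\varphi$ be any convex function that is analytic and not quadratic on some interval. The task is to decide whether a given bound is tight at the optimum of a continuous program whose costs are scaled and shifted copies of $\varphi$ plus linear terms. The matrix is a totally unimodular $n$-fold or 2-stage stochastic matrix with blocks of size at most $1\times2$.

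- Under the hypothesis of Shub and Smale that multiples of $k!$ are hard to compute, this task cannot be done with $\mathrm{poly}(n)$ operations. The hypothesis holds unless polynomial-size circuits can factor unbalanced RSA moduli.
- Unconditionally, a deterministic algorithm with rational constants whose operation count is bounded in terms of $n$ must produce numbers $2^{\Omega(n)}$ times longer than its input.
- Under the same hypothesis, or under the $\tau$-conjecture, second-order cone feasibility and semidefinite feasibility are not solvable in polynomial time over the reals, and $\mathsf P_{\mathbb R}\ne\mathsf{NP}_{\mathbb R}\cap\mathsf{coNP}_{\mathbb R}$.

## 1 Introduction

Fix a convex function $\varphi$ on an open interval. We study the separable convex program

$$\min\Big\{\sum_j \big(q_j\,\varphi(s_jx_j+c_j)+w_jx_j\big)\ \Big|\ A\mathbf x=\mathbf b,\ \mathbf l\le\mathbf x\le\mathbf u,\ \mathbf x\text{ real}\Big\}.\tag{CP}$$

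Here $A$ is an integer matrix, $q_j\ge0$, $s_j>0$, and the bounds are finite. A term with $q_j=0$ is linear. In the other terms, the bounds keep the argument of $\varphi$ inside its domain.

For linear objectives, Tardos [22] solves (CP) with a number of arithmetic operations polynomial in the encoding length $\langle A\rangle$ alone. Koutecký, Levin and Onn [10] combine her algorithm with proximity and Graver augmentation. They obtain strongly fixed-parameter tractable algorithms for $n$-fold, tree-fold and multi-stage stochastic integer programs. The first of their closing questions concerns separable convex objectives, for which they call for an algorithm like that of Tardos.

Such algorithms exist for quadratics. Végh [24] gave one for network flows, and Cui, Li and Miao [7] gave one for every $A$.

For higher degrees, Hochbaum [8] used a theorem of Renegar [15] to show that the cost of *approximating* the optimum must grow with the range and the accuracy. Her bound reflects the cost of writing down an irrational number. It does not apply to finding the *set of tight bounds*, which is what the algorithms above really search for. Indeed, for polynomial $\varphi$ and fixed $A$, quantifier elimination finds this set with a constant number of operations. The question is whether that number can be polynomial in the dimension.

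Semidefinite feasibility raises the same question. It lies in $\mathsf{NP}_{\mathbb R}\cap\mathsf{coNP}_{\mathbb R}$ [14], and its membership in $\mathsf P_{\mathbb R}$ is a long-standing open problem. We give conditional negative answers to both questions.

### 1.1 Our Contributions

An *arithmetic algorithm* receives the numbers of an instance in registers. It may add, subtract, multiply, divide and compare at unit cost, and it may use finitely many built-in real constants. Computation that does not touch the registers is free. Formally, it is a family of algebraic computation trees, one for each matrix, with a common finite set of constants.

The algorithm must be correct on all valid rational instances. Its intermediate numbers may be arbitrarily long. It cannot round, extract roots, or read the numerator of a number. The model includes the algorithms of [7, 22] and all Blum–Shub–Smale machines over $\mathbb R$ [2].

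We ask for a single bit of information about the optimum.

> $\mathrm{Tight}(\varphi)$: given an instance of (CP) with a unique optimum, decide whether the first variable is at its lower bound there.

Call $\varphi$ *non-quadratic* if, on some open subinterval, it is real analytic and is not a polynomial of degree at most two. Examples are $x^4$ and, on the positive axis, $x^3$, $x^{3/2}$, $1/x$ and $-\log x$.

We use two families of matrices, in the notation of [10].

- $A^D_n$ is the $(n+1)$-fold matrix with blocks $A_1=(1\ \ 0)$ and $A_2=(1\ \ {-1})$. Its dual treedepth is 2.
- $A^P_n$ is the 2-stage stochastic matrix with $n$ scenarios and blocks $B_1=(-1)$ and $B_2=(1\ \ 1)$. Its primal treedepth is 3.

Both have entries $0,\pm1$ and acyclic incidence graphs, so both are totally unimodular.

For an integer or an integer polynomial $F$, let $\tau(F)$ be the least number of additions, subtractions and multiplications that produce $F$ from $1$ and the variables. Shub and Smale [17] proposed the following two hypotheses and showed that each implies $\mathsf P_{\mathbb C}\neq\mathsf{NP}_{\mathbb C}$.

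> **Factorial hypothesis.** There is no sequence of nonzero multiples $M_k$ of $k!$ with $\tau(M_k)\le(\log k)^{O(1)}$.
>
> **$\tau$-conjecture** (Smale's fourth problem [20]). A nonzero $F\in\mathbb Z[y]$ has at most $(1+\tau(F))^{O(1)}$ integer roots.

The factorial hypothesis follows from the hardness of factoring products of two primes of very different lengths; see Section 4.2.

**Theorem 1.** *Let $\varphi$ be non-quadratic. Suppose an arithmetic algorithm decides $\mathrm{Tight}(\varphi)$ with $T(n)$ operations on the matrices $A^D_n$, or on the matrices $A^P_n$. Then for every $k\ge2$ there are $n=\Theta(\log k)$ and a positive multiple $M$ of $k!$ with*
$$\tau(M)=O\big(n^2(T(n)+n)\big).$$
*Hence, under the factorial hypothesis, $T$ is not polynomially bounded.*

All structural parameters of these matrices are constants. Under the hypothesis, Theorem 1 therefore also excludes strongly fixed-parameter tractable arithmetic algorithms parameterized by $\|A\|_\infty$ and either treedepth. Together with [7], it gives a dichotomy.

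**Corollary 2.** *Let $\varphi$ be convex with finitely many analytic pieces.*

1. *If every piece is a polynomial of degree at most two, and all coefficients and breakpoints are rational, then an arithmetic algorithm decides $\mathrm{Tight}(\varphi)$ for all $A$ with $\mathrm{poly}(\langle A\rangle)$ operations.*
2. *If some piece is not a polynomial of degree at most two, then under the factorial hypothesis no such algorithm exists.*

If intermediate numbers must have length at most $\mathrm{poly}(n)$ times the input length, no hypothesis is needed.

**Theorem 3.** *Let $\varphi$ be non-quadratic. Suppose a deterministic arithmetic algorithm with rational constants decides $\mathrm{Tight}(\varphi)$ on $A^D_n$, or on $A^P_n$, with a number of operations bounded in terms of $n$. Then there are instances of arbitrarily large encoding length $L$ on which it produces a number of encoding length at least $2^{n-2}L$.*

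The method also applies to conic and polynomial optimization.

**Theorem 4.** *Assume the factorial hypothesis or the $\tau$-conjecture. Then none of the following problems has an arithmetic algorithm with polynomially many operations. In particular, none is in $\mathsf P_{\mathbb R}$.*

1. *Given $v_1,\dots,v_n\ge0$ and $y$, decide whether $y\le\sum_i\sqrt{v_i}$.*
2. *Decide whether a given variable vanishes at the minimum of a separable convex cubic over $\{\mathbf x\ge\mathbf0\mid\sum_ix_i=y\}$.*
3. *Decide feasibility of a system of convex quadratic inequalities, of a second-order cone program, or of a semidefinite program with blocks of order at most two.*

*Under the $\tau$-conjecture, these problems require $2^{\Omega(n)}$ operations on instances with $O(n)$ variables and constraints. Under the factorial hypothesis, polynomially many operations also do not suffice to decide whether a convex quartic polynomial takes a nonpositive value on $\mathbb R^n$.*

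Let $\mathsf{DNP}_{\mathbb R}$ be the subclass of $\mathsf{NP}_{\mathbb R}$ with Boolean witnesses [5].

**Corollary 5.** *Either hypothesis implies $\mathsf P_{\mathbb R}\ne\mathsf{NP}_{\mathbb R}\cap\mathsf{coNP}_{\mathbb R}$ and $\mathsf{DNP}_{\mathbb R}\ne\mathsf{NP}_{\mathbb R}$.*

### 1.2 Interpretation of Results

First, the obstacle is that arithmetic cannot tell an algebraic function from its conjugates. To compare $y$ with $\sum_i\sqrt{v_i}$, an algorithm must test a polynomial that vanishes at $y=\sum_i\sqrt{v_i}$. That polynomial then vanishes at all $2^n$ values $\sum_i\pm\sqrt{v_i}$. If the $v_i$ are random squares, these values cover most residues modulo any prime well below $2^n$. A random value of the polynomial is therefore divisible by most such primes.

Second, the difficulty is not combinatorial. The matrices are totally unimodular, and the model charges nothing for discrete computation. Even the knapsack decision problem has trees of polynomial depth [12].

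Third, the bounds concern strong polynomiality only. Problem 1 of Theorem 4, on integers of length $L$, can be solved with $\mathrm{poly}(n,L)$ unit-cost operations [23].

### 1.3 Related Work

It is a standard fact of algebraic complexity that a decision procedure must compute a multiple of the equation of its decision boundary [2, 3]. Shub and Smale [17] connect such multiples with factorials over $\mathbb C$, and their work is the closest precedent for ours. Their hard problem asks whether $y\in\{1,\dots,k\}$. Over $\mathbb R$, binary search solves it, because the boundary splits into $k$ separate components. We use boundaries that do not split. We are not aware of an earlier derivation of $\mathsf P_{\mathbb R}\ne\mathsf{NP}_{\mathbb R}$ from either of their hypotheses.

The link between short straight-line programs and factoring is well known [2, 4, 11]. So is the use of pairwise independence for random subset sums [9]. Large algebraic degrees in convex optimization were studied in [1, 13]. Degree arguments like the proof of Theorem 3 give separations in Koiran's weak model [6]. Degree alone cannot give Theorem 1, since $n$ squarings already reach degree $2^n$.

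On the algorithmic side, convex polynomial programs can be approximated in polynomial time [19]. A recent preprint announces a strongly polynomial algorithm for general linear programming [21]. We use neither result.

**Organization.** Section 2 shows that comparing sums of any irrational analytic function yields multiples of factorials. Section 3 embeds such sums into block structured programs and proves Theorems 1 and 3 and Corollary 2. Section 4 proves Theorem 4 and Corollary 5 and discusses factoring.

## 2 From Comparing Sums to Computing Factorials

### 2.1 Preliminaries

Logarithms are binary, and $[n]=\{1,\dots,n\}$.

Let $\alpha$ be a real analytic function on an open box $U\subseteq\mathbb R^d$. Call it *irrational* if it is not a quotient of two polynomials with complex coefficients. By analyticity, this property survives shrinking $U$.

For $\mathbf z=(\mathbf z^1,\dots,\mathbf z^n)\in U^n$ and $\mathbf m\in(1,2)^n$, put
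$$S_n(\mathbf z,\mathbf m)=\sum_{i=1}^n m_i\,\alpha(\mathbf z^i).$$
Fix $\delta\in(0,1]$. An instance of $\mathrm{Sum}_n(\alpha)$ is a rational point $(\mathbf z,\mathbf m,y)$ with $|y-S_n(\mathbf z,\mathbf m)|<\delta$. The question is whether $y\le S_n(\mathbf z,\mathbf m)$.

Let $\Gamma\subset\mathbb R$ be a finite set containing $1$. A *sign description of cost $T$ over $\Gamma$* is a finite set of polynomials with two properties:

- each is computable from the variables and $\Gamma$ with at most $T$ ring operations;
- their signs at an instance determine its answer.

**Lemma 6** (Algorithm $\Rightarrow$ sign description). *Suppose the answer to every instance is a function of the outputs of finitely many computation trees of depth at most $T$ with constants in $\Gamma$. Then there is a sign description of cost $O(T)$ over $\Gamma$.*

*Proof.* Along each path, represent every register by a numerator and a denominator, without cancelling. One field operation takes at most four ring operations. On an actual run all denominators are nonzero, and $a/b$ has the sign of $ab$. Collect these products over all tests of all trees. Two instances with the same signs follow the same path in every tree. ∎

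Allowing several trees covers Boolean guesses, and also coin flips with bounded error.

An *annihilator* of $S_n$ is a nonzero polynomial $G$ such that $G(\mathbf z,\mathbf m,S_n(\mathbf z,\mathbf m))=0$ on all of $U^n\times(1,2)^n$.

**Lemma 7** (Sign description $\Rightarrow$ annihilator). *Every sign description of $\mathrm{Sum}_n(\alpha)$ contains an annihilator of $S_n$.*

*Proof.* Suppose not. For each nonzero member $G$, the analytic function $G(\mathbf z,\mathbf m,S_n)$ then has a nowhere dense zero set. So at some point of the graph of $S_n$, no nonzero member vanishes. All signs are constant near that point. But every neighbourhood of it contains both yes-instances and no-instances, a contradiction. ∎

For a polynomial $P(\mathbf z,X)$ with $\mathbf z\in\mathbb C^d$, let $\ell(\mathbf z)$ be its leading coefficient in $X$, and put
$$\Delta=\ell\cdot\mathrm{Res}_X(P,\partial P/\partial X).$$
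Over any field, $\Delta(\mathbf z)\ne0$ implies that $P(\mathbf z,\cdot)$ has full degree and distinct roots.

**Lemma 8** (Annihilators vanish on all conjugates). *Let $\alpha$ be irrational, and suppose some $S_n$ has an annihilator. Then the ideal*
$$I=\{Q\in\mathbb C[\mathbf z,X]\mid Q(\mathbf z,\alpha(\mathbf z))=0\text{ on }U\}$$
*is generated by a polynomial $P$ with $D:=\deg_XP\ge2$ and $\Delta\ne0$. Moreover, for every $n$, every annihilator $G$ of $S_n$ has the following properties.*

1. *Let $R\subseteq\mathbb C$ be a ring containing the coefficients of $P$ and $G$. Then there are $e\in\mathbb N$ and polynomials $Q_i$ over $R$ with*
$$\prod_{i=1}^n\ell(\mathbf z^i)^e\cdot G\Big(\mathbf z,\mathbf m,\sum_{i=1}^n m_iX_i\Big)=\sum_{i=1}^nQ_i\cdot P(\mathbf z^i,X_i).\tag{1}$$
2. $\deg_yG\ge2^n$.

*Proof.* Let $V\subseteq\mathbb C^{d+1}$ be the zero set of $I$. Given an annihilator $G$, put $H=G(\mathbf z,\mathbf m,\sum_im_iX_i)$. This is a nonzero polynomial. It vanishes whenever every pair $(\mathbf z^i,X_i)$ lies on the graph of $\alpha$. This holds for $\mathbf m\in(1,2)^n$, and hence for all complex $\mathbf m$.

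Fix all arguments of $H$ except the first pair. The resulting polynomial lies in $I$, so it vanishes on $V$. Thus the first pair may range over $V$. Repeating this for one pair after another shows that $H$ vanishes on $V^n\times\mathbb C^n$. As $H\ne0$, we get $I\ne0$.

Analytic functions on $U$ form an integral domain, so $I$ is prime. It contains no nonzero polynomial in $\mathbf z$ alone. Hence it is generated by one irreducible polynomial $P$ of positive degree in $X$. Irreducibility gives $\Delta\ne0$, and irrationality of $\alpha$ gives $D\ge2$.

Now pseudo-divide $H$ by $P(\mathbf z^1,X_1),\dots,P(\mathbf z^n,X_n)$ in turn. This gives (1) over $R$, up to a remainder of degree less than $D$ in each $X_i$. Whenever all $\Delta(\mathbf z^i)$ are nonzero, the remainder vanishes on a grid with $D$ distinct values for each $X_i$. So the remainder is zero, which proves property 1.

For property 2, choose $\mathbf z$ with all $\Delta(\mathbf z^i)\ne0$ and $G(\mathbf z,\cdot,\cdot)\ne0$. Pick two distinct roots of each $P(\mathbf z^i,\cdot)$. For generic $\mathbf m$, the $2^n$ weighted sums of these roots are distinct, and $G(\mathbf z,\mathbf m,\cdot)$ is nonzero. By (1), it vanishes at all these sums. ∎

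**Lemma 9** (Many zeros modulo small primes $\Rightarrow$ factorials). *Fix $\rho\in(0,1]$. Let $k\ge2$, and let $F$ be a nonzero integer polynomial in $N$ variables with $\tau(F)\le\sigma$. Suppose that for every prime $p\le k$, at least a $\rho$ fraction of the points of $\mathbb F_p^N$ are zeros of $F$. Then some positive multiple $M$ of $k!$ satisfies*
$$\tau(M)=O\big(N\log k\cdot(\sigma+\log(Nk))\big).$$

*Proof.* Put $\Lambda=\lceil2(2^\sigma+Nk)/\rho\rceil$, and draw $\mathbf v$ uniformly from $[\Lambda]^N$. Since $\deg F\le2^\sigma$, the Schwartz–Zippel lemma gives $\Pr[F(\mathbf v)=0]\le2^\sigma/\Lambda$. For a prime $p\le k$, the distribution of $\mathbf v\bmod p$ is within total variation distance $Nk/\Lambda$ of uniform. Therefore
$$\Pr\big[F(\mathbf v)\ne0\text{ and }p\mid F(\mathbf v)\big]\ge\rho/2.$$

By averaging, for any set of primes up to $k$, some nonzero value $F(\mathbf v)$ is divisible by at least a $\rho/2$ fraction of them. Choosing greedily, we find $O(\log k)$ nonzero values whose product is divisible by every prime up to $k$.

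Square this product $\lceil\log k\rceil$ times. The result is a positive multiple of $k!$, because every prime has exponent less than $k$ in $k!$. Each coordinate of each chosen point costs $O(\log\Lambda)$ operations, and each evaluation of $F$ costs at most $\sigma$. ∎

### 2.2 The Reduction

**Theorem 10.** *Let $\alpha$ be irrational. Suppose that for every $n$, $\mathrm{Sum}_n(\alpha)$ has a sign description of cost $T(n)$ over a fixed finite set $\Gamma$. Then for every $k\geq2$ there are $n=\Theta(\log k)$ and a positive multiple $M$ of $k!$ with $\tau(M)=O(n^2(T(n)+n))$.*

*Proof.* We construct a polynomial to which Lemma 9 applies. There are two difficulties. The constants are arbitrary real numbers, and modulo a prime $p$ the conjugates of $\alpha$ need not lie in $\mathbb F_p$. Taking a single norm resolves both. Implied constants below depend only on $\alpha$ and $\Gamma$.

**Step 1: Fixing a ring of constants.** By Lemma 7, each description contains an annihilator. Let $P$ and $D$ be as in Lemma 8. Let $K$ be the field generated by $\Gamma$ and the coefficients of $P$. It does not depend on $n$.

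By the primitive element theorem, $K=\mathbb Q(\mathbf t,\theta)$, where $\mathbf t$ is a finite, possibly empty, transcendence basis and $\theta$ is algebraic over $\mathbb Q(\mathbf t)$. Multiplying $\theta$ by a suitable element of $\mathbb Z[\mathbf t]$, we may assume that its monic minimal polynomial $\mu$ lies in $\mathbb Z[\mathbf t][Y]$. Put
$$r=\deg\mu,\qquad R=\mathbb Z[\mathbf t,\theta]\cong\mathbb Z[\mathbf t][Y]/(\mu),\qquad E=(rD)!.$$
The fraction field of $R$ is $K$. Scale $P$ so that its coefficients lie in $R$.

Given $k$, let $n=\lceil E\log k\rceil+1$, so that $2^n\ge2k^E$. Take an annihilator from the description of $\mathrm{Sum}_n(\alpha)$. Write each constant of $\Gamma$ as a fraction over $R$, and compute numerators and denominators separately. The final numerator is a nonzero scalar multiple of the annihilator. We thus obtain an annihilator $G\in R[\mathbf z,\mathbf m,y]$ that is computed from $1,\mathbf t,\theta$ and the variables with $O(T(n)+1)$ ring operations.

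**Step 2: Taking a norm.** Introduce new variables $h_j$, $m_{ij}$ and $y_j$ for $0\le j<E$ and $i\in[n]$, and set
$$h(W)=W^E+\sum_jh_jW^j,\qquad m_i(W)=\sum_jm_{ij}W^j,\qquad y(W)=\sum_jy_jW^j.$$
Let $\mathcal B$ be the ring of integer polynomials in $\mathbf t$, $\mathbf z$ and the new variables. It has $N=O(n)$ variables. The algebra
$$\mathcal A=\mathcal B[Y,W]/\big(\mu(Y),h(W)\big)$$
is a free $\mathcal B$-module of constant rank $rE$. Identifying $\theta$ with $Y$, define
$$\gamma=G\big(\mathbf z,\mathbf m(W),y(W)\big)\prod_{i=1}^n\Delta(\mathbf z^i)\ \in\mathcal A.$$
Let $F\in\mathcal B$ be the determinant of multiplication by $\gamma$ on $\mathcal A$.

In coordinates, a ring operation in $\mathcal A$ costs $O(1)$ ring operations in $\mathcal B$. The determinant has constant size. Hence $\tau(F)=O(T(n)+n)$.

We check that $F\ne0$. The relation $h(W)=0$ merely eliminates $h_0$. So $\mathcal A$ is a polynomial ring over $R$, and in particular an integral domain. Setting $W=h_0=0$ maps $\gamma$ to the nonzero polynomial
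$$G(\mathbf z,m_{10},\dots,m_{n0},y_0)\prod_i\Delta(\mathbf z^i).$$
Thus $\gamma\ne0$, multiplication by $\gamma$ is injective, and $F\neq0$.

**Step 3: Counting zeros modulo a prime.** Let $p\le k$ be a prime, and let $\mathbb F$ be the field with $p^E$ elements. We show that $F$ vanishes at a uniformly random point of $\mathbb F_p^N$ with probability at least $1/(4E)$.

At least a $1/(2E)$ fraction of the monic polynomials of degree $E$ over $\mathbb F_p$ are irreducible [16, Chapter 19]. Condition on any values of $\mathbf t$, $\mathbf z$ and $h$ for which $h$ is irreducible. Let $\eta\in\mathbb F$ be a root of $h$. Then $m_1(\eta),\dots,m_n(\eta),y(\eta)$ are independent and uniform in $\mathbb F$.

Let $\bar\theta$ be a root of the reduction of $\mu$. Its degree over $\mathbb F_p$ is at most $r$, so it lies in $\mathbb F$. Sending $Y\mapsto\bar\theta$ and $W\mapsto\eta$ defines a homomorphism from the specialization of $\mathcal A$ to $\mathbb F$. If it sends $\gamma$ to zero, then $\gamma$ is not a unit in that specialization, and $F$ vanishes.

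This certainly happens if some $\Delta(\mathbf z^i)$ is sent to zero. Otherwise, the image of each $P(\mathbf z^i,\cdot)$ has two distinct roots $\xi_{i0}$ and $\xi_{i1}$. Each root has degree at most $rD$ over $\mathbb F_p$, so it lies in $\mathbb F$ by the choice of $E$. For $\mathbf a\in\{0,1\}^n$, put
$$Z_{\mathbf a}=y(\eta)-\sum_{i=1}^nm_i(\eta)\,\xi_{i,a_i}.$$
Identity (1) holds over $R$, and the images of the $\ell(\mathbf z^i)$ are nonzero. Hence $\gamma$ is sent to zero as soon as some $Z_{\mathbf a}$ is zero.

The $Z_{\mathbf a}$ are distinct linear forms in independent uniform variables, all with coefficient $1$ at $y(\eta)$. So they are uniform and pairwise independent. The number that vanish has mean $2^n/p^E\ge2$, and its variance is at most its mean. By Chebyshev's inequality, this number is zero with probability at most $1/2$. The claimed bound $1/(4E)$ follows.

**Step 4: Producing the multiple.** Apply Lemma 9 to $F$ with $\rho=1/(4E)$. Since $N=O(n)$, $\log k=O(n)$ and $\sigma=O(T(n)+n)$, we get $\tau(M)=O(n^2(T(n)+n))$. ∎

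## 3 $n$-fold and 2-stage Stochastic Programs

Both embeddings follow the same plan. A brick with two variables produces an irrational function, and the linking row or column adds up these functions over the bricks.

### 3.1 An Irrational Brick

One variable per brick would not suffice. For example, the minimizer of $wx-\log x$ is rational in $w$. The next lemma shows that two variables always suffice.

**Lemma 11.** *Let $g$ be analytic and not affine on an open interval $J$, with $g'>0$, and let $x^\circ\in J$. On a small box $U$ around $(2g(x^\circ),1,0)$, the equation*
$$g(x)+q\,g(x+c)=\lambda\tag{2}$$
*has a unique solution $x=\alpha(\lambda,q,c)$. The function $\alpha$ is analytic and irrational.*

*Proof.* The left side of (2) has positive derivative in $x$. The implicit function theorem gives existence and analyticity, and monotonicity gives uniqueness.

Suppose $\alpha=N/Q$ in lowest terms. Then $c$ does not divide $Q$, for otherwise it would also divide $N=\alpha Q$. Let $\psi=g^{-1}$. Since
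$$\alpha(\lambda,q,0)=\psi\big(\lambda/(1+q)\big),$$
the function $\psi$ agrees near $g(x^\circ)$ with a rational function, which we also call $\psi$. It is not affine. Let it have $f$ finite poles, counted with multiplicity, and a pole of order $e\ge0$ at infinity. Its degree is $e+f$.

Fix a generic pair $(\lambda,q)$ near $(2g(x^\circ),1)$. Then $\chi=\alpha(\lambda,q,\cdot)$ is a rational function. Put
$$a(v)=\psi(\lambda-qv),\qquad b(v)=\psi(v).$$
For $v$ near $\lambda/(1+q)$, the values $x=a(v)$ and $c=b(v)-a(v)$ satisfy (2). Also, $b-a$ has positive derivative there. Hence
$$a=\chi\circ(b-a),\qquad\text{and so}\qquad e+f=\deg\chi\cdot\deg(b-a).$$

By genericity, the finite poles of $a$ and $b$ are disjoint. If $e>0$, their leading terms at infinity do not cancel, because $(-q)^e\ne1$. Thus $\deg(b-a)=e+2f$. This forces $f=0$ and $\deg\chi=1$.

So $\psi$ is a polynomial of degree $e\ge2$. Both $a$ and $b-a$ have a pole at infinity, so $\chi$ fixes infinity and is affine. It follows that $a'$ and $b'$ are proportional.

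Let $\bar v$ be the mean of the roots of $\psi'$. The roots of $b'$ have mean $\bar v$, and those of $a'$ have mean $(\lambda-\bar v)/q$. Therefore $\lambda=(1+q)\bar v$, which contradicts genericity. ∎

For the rest of this section, let $\varphi$ be non-quadratic. There is an open interval $J$ on which $g=\varphi'$ is analytic, is not affine, and has positive derivative. The same then holds for $\psi=g^{-1}$ on $g(J)$. Fix rationals $x^\circ$ and $\varepsilon\in(0,1)$ with $[x^\circ-2\varepsilon,x^\circ+2\varepsilon]\subset J$. Put $\delta=\varepsilon/2$, and write $\mathbf z^i=(\lambda_i,q_i,c_i)$.

### 3.2 $n$-fold Programs

**Lemma 12.** *For some irrational $\alpha$, $\mathrm{Sum}_n(\alpha)$ reduces to $\mathrm{Tight}(\varphi)$ on $A^D_n$ with $O(n)$ rational operations.*

*Proof.* Take $\alpha$ from Lemma 11. Shrink $U$ so that $q>0$, $|c|<\varepsilon$ and $|\alpha-x^\circ|<\varepsilon/2$ on it. Given $(\mathbf z,\mathbf m,y)$, minimize
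$$\sum_{i=1}^n\Big(\varphi(x_i/m_i)-\lambda_ix_i/m_i+q_i\,\varphi(x_i'/m_i+c_i)\Big)$$
subject to
$$\sum_{i=0}^nx_i=y,\qquad x_i-x_i'=0\quad(0\le i\le n).$$
The bounds are $x_0,x_0'\in[0,1]$, and $x_i,x_i'\in[m_i(x^\circ-\varepsilon),m_i(x^\circ+\varepsilon)]$ for $i\in[n]$. The first variable is $x_0$.

The cost of brick $i\ge1$ is strictly convex in $x_i$. By (2), its minimizer is $m_i\alpha(\mathbf z^i)$, which is more than $\delta$ away from both bounds. Since $|y-S_n|<\delta$, the program is feasible. Its optimum is unique by strict convexity.

If $y\ge S_n$, all bricks $i\geq1$ take their minimizers, and $x_0=y-S_n$.

If $y<S_n$, every feasible point has $x_i<m_i\alpha(\mathbf z^i)$ for some $i\ge1$. If also $x_0>0$, moving a little from brick $0$ to brick $i$ lowers the cost.

So $x_0=0$ at the optimum exactly when $y\le S_n$. ∎

### 3.3 2-stage Stochastic Programs

**Lemma 13.** *For some irrational $\alpha$, $\mathrm{Sum}_n(\alpha)$ reduces to $\mathrm{Tight}(\varphi)$ on $A^P_n$ with $O(n)$ rational operations.*

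*Proof.* Apply Lemma 11 to $\psi$ at the point $g(x^\circ)$. This gives an irrational $\alpha$ with
$$\psi(\alpha)+q\,\psi(\alpha+c)=\lambda.$$
Shrink $U$ so that $q>0$ and both $\psi(\alpha)$ and $\psi(\alpha+c)$ lie in $(x^\circ-\varepsilon,x^\circ+\varepsilon)$. Minimize
$$-yx_0+\sum_{i=1}^nm_i\Big(\varphi(x_i)+q_i\,\varphi(x_i'/q_i)-c_ix_i'\Big)$$
subject to $-x_0+x_i+x_i'=\lambda_i$ for $i\in[n]$. The bounds are $x_0\in[0,1]$ and $x_i,\,x_i'/q_i\in[x^\circ-\varepsilon,x^\circ+\varepsilon]$.

Write $\alpha_i=\alpha(\mathbf z^i)$. The point $\hat{\mathbf x}$ given by
$$\hat x_0=0,\qquad\hat x_i=\psi(\alpha_i),\qquad\hat x_i'=q_i\,\psi(\alpha_i+c_i)$$
is feasible, and only $x_0$ is at a bound there. The optimum is unique by strict convexity in the scenario variables.

At $\hat{\mathbf x}$, the partial derivatives in $x_i$ and $x_i'$ both equal $m_i\alpha_i$. So the derivative along any $\mathbf d\in\ker A^P_n$ equals $d_0(S_n-y)$. Hence $\hat{\mathbf x}$ is optimal among the feasible points with $x_0=0$, and it is globally optimal exactly when $y\le S_n$. ∎

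### 3.4 The Lower Bounds

*Proof of Theorem 1.* By Lemma 12 or 13, the algorithm decides $\mathrm{Sum}_n(\alpha)$ with $T(n)+O(n)$ operations. Apply Lemma 6 and Theorem 10. ∎

For the positive part of Corollary 2 we use the following result.

**Proposition 14** (Cui, Li and Miao [7, Theorem 1.1]). *Let $A$ be an integer matrix, and let $\mathbf b$, $\mathbf w$ and $\mathbf q\ge\mathbf0$ be rational. The program $\min\{\frac12\sum_jq_jx_j^2+\mathbf{wx}\mid A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf0\}$ can be solved exactly with a number of rational arithmetic operations and comparisons polynomial in the dimensions and $\langle A\rangle$.*

*Proof of Corollary 2.* Part 2 follows from Theorem 1.

For part 1, cut $[l_j,u_j]$ at the breakpoints of the $j$-th cost. Write $x_j-l_j$ as a sum of one variable per segment. Each new variable ranges from zero to the length of its segment, and is charged the increase of the cost along that segment. By convexity, filling the segments in order is optimal, so the new program is equivalent to the old one. After adding slack variables, its matrix consists of copies of the columns of $A$ and of identity blocks. Apply Proposition 14. ∎

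*Proof of Theorem 3.* Run the algorithm on the instances of Lemma 12 or 13. At each node reached by some instance, the computed value is a rational function $N/Q\in\mathbb Q(\mathbf z,\mathbf m,y)$, which we write in lowest terms. We regard a comparison as a subtraction followed by a sign test. There are finitely many such nodes.

Choose a rational $(\mathbf z,\mathbf m)$ with two properties.

1. Every nonzero $N$ or $Q$ that is not an annihilator is nonzero at $(\mathbf z,\mathbf m,S_n(\mathbf z,\mathbf m))$.
2. Substituting $(\mathbf z,\mathbf m)$ preserves the degrees in $y$ and the coprimality of every pair $N,Q$.

Both properties hold on dense open sets, so such a choice exists.

All rational $y$ slightly below $S_n$ give one run, and all rational $y$ slightly above it give another. The two runs separate at the sign test of some value $N/Q$. This value has a zero or a pole at $y=S_n$. By property 1, $N$ or $Q$ is an annihilator. By Lemma 8 and property 2, the value is a function $\chi\in\mathbb Q(y)$ of degree at least $2^n$.

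For a reduced fraction, let $\mathrm{ht}(a/b)=\log\max\{|a|,|b|\}$. For a fixed $\chi\in\mathbb Q(y)$ one has
$$\mathrm{ht}(\chi(y))=\deg\chi\cdot\mathrm{ht}(y)+O(1)$$
by [18, Theorem 3.11]. The number $y$ occurs once in the instance, and all other data are now fixed. So $L\le2\,\mathrm{ht}(y)+O(1)$.

Let $\mathrm{ht}(y)\to\infty$ while $y$ stays slightly below $S_n$. The encoding length of $\chi(y)$ is at least $2^{n-1}L-O(1)$, where the constant does not depend on $y$. This eventually exceeds $2^{n-2}L$. ∎

The proximity step of [10] needs only a point near the continuous optimum. Lemma 11 rules this out as well. The following statement extends the qualitative part of Hochbaum's bound [8] to every non-quadratic $\varphi$.

**Proposition 15.** *Let $\varphi$ be non-quadratic and let $C>0$. No deterministic arithmetic algorithm with a bounded number of operations finds, for every rational instance of (CP) with matrix $A^D_1$ and a unique optimum, a point within distance $C$ of that optimum.*

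*Proof.* Use the program of Lemma 12 with $n=1$, an arbitrary $m>0$, $y=m(x^\circ+\varepsilon)$, and $x_0,x_0'\in[0,2\varepsilon m]$. Its optimum has $x_1=m\,\alpha(\mathbf z)$.

As in Lemma 6, the tests are finitely many polynomials in $(\mathbf z,m)$. On some open box $U'\subseteq U$, the leading coefficients in $m$ of the nonzero tests have no zeros. So for all rational $\mathbf z\in U'$ and all sufficiently large rational $m$, the run ends in the same leaf.

The output for $x_1$ at that leaf is a fixed rational function $\chi(\mathbf z,m)$, and $\alpha(\mathbf z)=\lim_{m\to\infty}\chi(\mathbf z,m)/m$. Outside a proper algebraic set, this limit is one fixed rational function of $\mathbf z$. By continuity $\alpha$ is rational, contradicting Lemma 11. ∎

## 4 Conic Programs and Factoring

### 4.1 Conic and Polynomial Programs

**Lemma 16.** *Let $\alpha(z)=\sqrt z$ on $(1,2)$. Under the $\tau$-conjecture, sign descriptions of $\mathrm{Sum}_n(\alpha)$ over a fixed finite set have cost $2^{\Omega(n)}$.*

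*Proof.* Here $P=X^2-z$. Given a description of cost $T$, obtain an annihilator $G$ over $R$ as in Step 1 of Theorem 10. Write $G=\sum_{j<r}G_j\theta^j$ with $G_j\in\mathbb Z[\mathbf t,\mathbf z,\mathbf m,y]$. Computing in these coordinates gives $\tau(G_j)=O(T+1)$. Fix a nonzero $G_j$.

Substitute $z_i=a_i^2$. By (1), $G$ vanishes identically at $y=\sum_i\pm m_ia_i$, for every choice of signs. So does $G_j$, since $1,\theta,\dots,\theta^{r-1}$ are linearly independent over $\mathbb Z[\mathbf t]$.

Take a nonzero coefficient of $G_j$ as a polynomial in $y$. Multiply it by all sums $\sum_i\epsilon_im_ia_i$ with $\mathbf0\neq\boldsymbol\epsilon\in\{0,\pm1\}^n$. The product is a nonzero polynomial in $(\mathbf t,\mathbf a,\mathbf m)$ of degree $2^{O(T+n)}$. It is therefore nonzero at some integer point with coordinates of $O(T+n)$ bits.

Substituting this point in $G_j$ gives a nonzero polynomial in $\mathbb Z[y]$. It has $2^n$ distinct integer roots and $\tau=O(n(T+n))$. The $\tau$-conjecture now gives $T=2^{\Omega(n)}$. ∎

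*Proof of Theorem 4.* Setting $v_i=m_i^2z_i$ reduces $\mathrm{Sum}_n(\sqrt z)$ to problem 1, with $y>0$.

For problem 2, minimize $\sum_{i=1}^n(x_i^3-3v_ix_i)$ subject to $\sum_{i=0}^nx_i=y$ and $\mathbf x\ge\mathbf0$. As in Lemma 12, the optimum has $x_0=0$ exactly when $y\le\sum_i\sqrt{v_i}$.

For problem 3, the same inequality holds exactly when the system
$$\sum_{i=1}^nx_i\ge y,\qquad x_i^2\le v_i\quad(i\in[n])$$
is feasible. Each quadratic constraint can be written in either conic form:
$$\|(2x_i,\ v_i-1)\|_2\le v_i+1,\qquad\begin{pmatrix}1&x_i\\x_i&v_i\end{pmatrix}\succeq0.$$
The claims about these three problems now follow from Lemma 6, together with Theorem 10 or Lemma 16.

Finally, the convex quartic $3y+\sum_im_i(x_i^4-4z_ix_i)$ has minimum $3\big(y-\sum_im_iz_i^{4/3}\big)$. Apply Lemma 6 and Theorem 10 with $\alpha(z)=z^{4/3}$. ∎

*Proof of Corollary 5.* Problem 1 of Theorem 4 lies in $\mathsf{NP}_{\mathbb R}\cap\mathsf{coNP}_{\mathbb R}$, because its nonnegative square roots can be guessed and checked. If it lay in $\mathsf{DNP}_{\mathbb R}\supseteq\mathsf P_{\mathbb R}$, then Lemma 6, with one tree per Boolean witness, would give sign descriptions of polynomial cost. By Theorem 10 and Lemma 16, both hypotheses would then fail. ∎

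### 4.2 Factoring

We recall the standard reason why the factorial hypothesis follows from the hardness of factoring; compare [2, 4, 11].

Suppose the hypothesis fails. Then for some integer $a\geq1$ and all large $b$, a nonzero multiple $M$ of $(2^b)!$ has $\tau(M)\le b^a$. Since $|M|\le2^{2^{\tau(M)}}$, it has at most $2^{b^a}$ prime divisors. Thus every $b$-bit prime $p$ divides $M$, whereas only an exponentially small fraction of the $2b^a$-bit primes $p'$ do.

Evaluate the straight-line program for $M$ modulo $pp'$, and take the greatest common divisor of the result with $pp'$. This returns $p$ whenever $p'\nmid M$, and it can be done by a Boolean circuit of size polynomial in $b$.

Consequently, an arithmetic algorithm with polynomially many operations for any problem in Theorem 1 or Theorem 4 would give polynomial-size circuits that factor almost all such products.

## 5 Outlook

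Three questions remain.

First, can the hypotheses be weakened? Removing them from Theorem 4 altogether would prove $\mathsf P_{\mathbb R}\ne\mathsf{NP}_{\mathbb R}$.

Second, our proofs use rational instances arbitrarily close to the decision boundary. They do not cover algorithms that rely on integrality of the data or round arbitrarily large numbers. The integer programming model of [10] permits both.

Third, unit-cost square roots make the instances of Lemma 16 easy. Does semidefinite feasibility remain hard when root extraction is an elementary operation?

## References

1. C. Bajaj. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.* 3, 1988.
2. L. Blum, F. Cucker, M. Shub, S. Smale. *Complexity and Real Computation.* Springer, 1998.
3. P. Bürgisser, T. Lickteig, M. Shub. Test complexity of generic polynomials. *J. Complexity* 8, 1992.
4. Q. Cheng. On the ultimate complexity of factorials. *Theoret. Comput. Sci.* 326, 2004.
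5. F. Cucker, M. Matamala. On digital nondeterminism. *Math. Systems Theory* 29, 1996.
6. F. Cucker, M. Shub, S. Smale. Separation of complexity classes in Koiran's weak model. *Theoret. Comput. Sci.* 133, 1994.
7. B. Cui, H. Li, X. Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.
8. D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Math. Oper. Res.* 19, 1994.
9. R. Impagliazzo, M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology* 9, 1996.
10. M. Koutecký, A. Levin, S. Onn. A parameterized strongly polynomial algorithm for block structured integer programs. ICALP 2018; arXiv:1802.05859.
11. R. J. Lipton. Straight-line complexity and integer factorization. ANTS 1994.
12. F. Meyer auf der Heide. A polynomial linear search algorithm for the $n$-dimensional knapsack problem. *J. ACM* 31, 1984.
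13. J. Nie, K. Ranestad, B. Sturmfels. The algebraic degree of semidefinite programming. *Math. Program.* 122, 2010.
14. M. V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. *Math. Program.* 77, 1997.
15. J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. *J. Complexity* 3, 1987.
16. V. Shoup. *A Computational Introduction to Number Theory and Algebra.* 2nd ed., Cambridge University Press, 2009.
17. M. Shub, S. Smale. On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?". *Duke Math. J.* 81, 1995.
18. J. H. Silverman. *The Arithmetic of Dynamical Systems.* Springer, 2007.
19. L. Slot, D. Steurer, M. Wiedmer. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440, 2025.
20. S. Smale. Mathematical problems for the next century. *Math. Intelligencer* 20, 1998.
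21. *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations.* arXiv:2612.15390, 2026.
22. É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* 34, 1986.
23. P. Tiwari. A problem that is easier to solve on the unit-cost algebraic RAM. *J. Complexity* 8, 1992.
24. L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.* 45, 2016.
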